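# On the global convergence of the HBGG hybrid conjugate gradient algorithm: a short proof of a corrected theorem and a counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract** Hamel, Benrabia, Ghiat and Guebbai state that their hybrid conjugate gradient algorithm HBGG, with the strong Wolfe line search, satisfies $\liminf\|g_k\|=0$ whenever the initial level set is bounded and the gradient is Lipschitz continuous near it. We show that this statement is false: it fails in dimension three for every admissible choice of the parameters. The published argument uses a positive lower bound on the step sizes $\alpha_k$, which does not follow from the assumptions. Under the original assumptions, we prove in a few lines that the step sizes taken where $\|g_k\|\ge r$ have a finite sum, for every $r>0$. The stated conclusion follows if $\sum\alpha_k=\infty$, and $g_k\to0$ follows if the step sizes are bounded away from zero. The proof needs neither sufficient descent nor the Zoutendijk condition. For convex functions, we deduce the original statement with no condition on the step sizes.

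**Keywords** Unconstrained optimization · Conjugate gradient method · Hybrid method · Global convergence · Counterexample

**Mathematics Subject Classification** 90C26 · 90C30 · 65K05

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, with gradient $g$. A conjugate gradient method for the problem

$$\min_{x\in\mathbb R^n}f(x)\tag{1}$$

generates points and directions by

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\tag{2}$$

where $g_k=g(x_k)$. Throughout, the step size $\alpha_k>0$ satisfies the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\tag{3}$$

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k,\tag{4}$$

with $0<\delta<\sigma<\frac12$. Write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Three choices of $\beta_k$ concern us:

$$\beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k}\qquad\text{(Dai and Yuan [1])},$$

$$\beta_k^{DL}=\frac{g_{k+1}^T(y_k-ts_k)}{d_k^Ty_k}\qquad\text{(Dai and Liao [2])},$$

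$$\beta_k^{P}=\frac{g_{k+1}^T(y_k-s_k)}{d_k^Ty_k}\qquad\text{(Perry [3])}.$$

Following an idea of Andrei [4], Hamel et al. [5] combined the first two into the HBGG algorithm. Their main result [5, Theorem 3] asserts that

$$\liminf_{k\to\infty}\|g_k\|=0\tag{5}$$

under Assumption 1 below. The argument passes through two descent theorems, a lower bound on $\alpha_k$, upper bounds on $|\beta_k|$ and $\|d_k\|$, and the Zoutendijk condition. The lower bound $\alpha_k\ge\lambda>0$, which is inequality (31) of [5], is inferred from the fact that each $\alpha_k$ is nonzero. That inference is invalid.

We show that the gap cannot be filled: **the theorem is false as stated, so it has no proof at full strength.** In its place we prove Theorem 1, which uses none of the intermediate results just listed. It gives (5) when $\sum\alpha_k=\infty$. When the bound $\alpha_k\ge\lambda$ used in [5] does hold, it gives the stronger conclusion $g_k\to0$.

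The closest positive result we know is due to Dai et al. [6]. They showed that a descent method of the form (2)–(4) satisfies (5) under Assumption 1 if $\sum\|d_k\|^{-2}=\infty$. This already gives (5) when $\sum\alpha_k^2=\infty$, and so when $\alpha_k\ge\lambda$. We borrow their way of avoiding sufficient descent, which is to multiply the recurrence for $d_{k+1}$ by $g_{k+1}$ and apply (4). We also use the principle of Powell [7] and of Gilbert and Nocedal [8] that, for formulas such as $\beta_k^{DL}$, a short step makes the numerator small. Convergence of the DL method for uniformly convex functions is proved in [2].

On the negative side, HBGG coincides with the Hestenes–Stiefel and Polak–Ribière–Polyak methods when $g_{k+1}^Td_k=0$ for all $k$. Powell [9] showed that these can cycle near nonstationary points, and Dai [10] showed that this is compatible with the Wolfe conditions for small $\delta$ (at most $1/84$). A failure of HBGG for small $\delta$ is therefore to be expected from their work. Mascarenhas [11] gave examples with bounded level sets for the BFGS method. Diao [12] recently treated all Wolfe constants for a class containing the Hestenes–Stiefel method, but with unbounded iterates, so that Assumption 1 fails.

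Our example takes from [9–11] the plan of prescribing an orbit that approaches a cycle geometrically and then fitting a function to it. It combines bounded level sets with arbitrary $0<\delta<\sigma<\frac12$, and its hybridization parameter always lies strictly between $0$ and $1$.

Section 2 recalls the algorithm and reduces its three branches to one formula. Section 3 proves the corrected theorem, Section 4 gives the counterexample, and Section 5 concludes.

## 2 The hybrid conjugate gradient method

Fix $t>1$ and put

$$\theta_k=\frac{(t-1)\,g_{k+1}^Ts_k}{g_{k+1}^T(g_k+ts_k)},\tag{6}$$

with $\theta_k=0$ if the denominator vanishes. The parameter of [5] is

$$\beta_k^{HBGG}=(1-\bar\theta_k)\beta_k^{DL}+\bar\theta_k\beta_k^{DY},\qquad\bar\theta_k=\min\{1,\max\{0,\theta_k\}\}.\tag{7}$$

**Algorithm 1** (HBGG [5], with stopping tolerance zero)

1. Given $x_0$ and $t>1$, put $d_0=-g_0$ and $k=0$.
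2. If $g_k=0$, stop.
3. Take any $\alpha_k>0$ satisfying (3) and (4), and put $x_{k+1}=x_k+\alpha_kd_k$.
4. Put $d_{k+1}=-g_{k+1}+\beta_k^{HBGG}d_k$, increase $k$ by one, and return to step 2.

**Remark 1** Statement (5) concerns *infinite runs*, in which these steps are carried out for every $k$. We do not claim that every finite run can be continued. In an infinite run, descent is automatic. Indeed, (4) forces $g_k^Td_k\le0$, and equality would give $d_k^Ty_k=0$, leaving (7) undefined. Hence

$$\Delta_k:=-g_k^Ts_k>0.$$

Since $s_k^Ty_k=\Delta_k+g_{k+1}^Ts_k$ and $\sigma<\frac12$, condition (4) gives

$$|g_{k+1}^Ts_k|\le\tfrac12\Delta_k\le s_k^Ty_k\le2\Delta_k.\tag{8}$$

The following identity says that HBGG is a DL method with a variable parameter.

**Lemma 1** *If $d_k^Ty_k\ne0$, there is $t_k\in[1,t]$ such that*

$$\beta_k^{HBGG}=\frac{N_k}{d_k^Ty_k},\qquad N_k=g_{k+1}^T(y_k-t_ks_k).\tag{9}$$

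*If moreover $0<\theta_k<1$, then $\beta_k^{HBGG}=\beta_k^P$.*

*Proof* If $\theta_k=0$, take $t_k=t$. Otherwise $\bar\theta_k=\mu\theta_k$ with $\mu\in[0,1]$, and $\mu=1$ when $0<\theta_k<1$. The denominator in (6) equals $(\beta_k^{DY}-\beta_k^{DL})\,d_k^Ty_k$, so

$$\beta_k^{HBGG}\,d_k^Ty_k=g_{k+1}^T(y_k-ts_k)+\mu(t-1)g_{k+1}^Ts_k.$$

Take $t_k=t-\mu(t-1)$. □

## 3 Convergence analysis

We keep the hypotheses of [5].

**Assumption 1**

(i) The set $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded.

(ii) The gradient $g$ is Lipschitz continuous, with constant $L$, on a neighborhood of $\Omega$.

The set $\Omega$ is then compact. Let $D$ be its diameter and let $\gamma=\max_\Omega\|g\|$.

**Theorem 1** *Under Assumption 1, every infinite run of Algorithm 1 satisfies*

$$\sum_{k:\ \|g_k\|\ge r}\alpha_k<\infty\qquad\text{for every }r>0.\tag{10}$$

*In particular:*

*(a) if $\sum\alpha_k=\infty$, then $\liminf\|g_k\|=0$;*

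*(b) if $\inf\alpha_k>0$, then $g_k\to0$.*

*Proof* By (3), the iterates stay in $\Omega$ and $\delta\sum\Delta_k\le f(x_0)-\min_\Omega f<\infty$. By Lemma 1, with $K=\gamma(L+t)$,

$$d_{k+1}+g_{k+1}=\frac{N_k}{s_k^Ty_k}\,s_k,\qquad|N_k|\le K\|s_k\|.\tag{11}$$

Multiplying this identity by $g_{k+1}^T$ and using (8), we get

$$\|g_{k+1}\|^2\le-g_{k+1}^Td_{k+1}+|N_k|.\tag{12}$$

Suppose that $\|g_{k+1}\|\ge r$. If $|N_k|\le r^2/2$, then (12) gives $\alpha_{k+1}\le2\Delta_{k+1}/r^2$. Otherwise, taking norms in (11) and using (8),

$$\frac{r^4}{4}<N_k^2\le K|N_k|\,\|s_k\|=K\,s_k^Ty_k\,\|d_{k+1}+g_{k+1}\|\le2K\Delta_k\Big(\frac{D}{\alpha_{k+1}}+\gamma\Big).$$

For large $k$ we have $2K\gamma\Delta_k\le r^4/8$, and then $\alpha_{k+1}\le16KD\Delta_k/r^4$. Both bounds on $\alpha_{k+1}$ are summable, which proves (10).

In case (a), (10) shows that for each $r>0$ infinitely many $k$ have $\|g_k\|<r$. In case (b), it shows that all but finitely many do. □

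In the following cases no condition on the step sizes is needed.

**Corollary 1** *Under Assumption 1, an infinite run of Algorithm 1 satisfies (5) if $y_k\to0$. This is the case if $s_k\to0$, and also if $f$ is convex.*

*Proof* Suppose that $y_k\to0$ and that $\|g_k\|\ge r>0$ for all large $k$. By (8) and (9), $|N_k|\le\gamma\|y_k\|+t\Delta_k\to0$. For large $k$, (12) gives $-g_k^Td_k\ge r^2/2$, and so (8) gives

$$r^2/4\le d_k^Ty_k\le L\alpha_k\|d_k\|^2.$$

The first inequality shows that $\beta_k^{HBGG}\to0$. Thus $\|d_{k+1}\|\le\gamma+\frac12\|d_k\|$ eventually, and $(d_k)$ is bounded. The second inequality now gives $\inf\alpha_k>0$, contradicting Theorem 1(b).

If $s_k\to0$, then $y_k\to0$ by Lipschitz continuity. Finally, let $f$ be convex, and let $(x,x')$ be a limit point of $(x_k,x_{k+1})$. By (8), $(x'-x)^T(g(x')-g(x))=0$. This quantity is the sum of the two nonnegative numbers

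$$f(x')-f(x)-g(x)^T(x'-x),\qquad f(x)-f(x')-g(x')^T(x-x'),$$

so both vanish. Hence $x'$, like $x$, minimizes $z\mapsto f(z)-g(x)^Tz$, and $g(x')=g(x)$. By compactness, $y_k\to0$. □

## 4 A counterexample

We now show that Assumption 1 alone does not imply (5). This remains so if one adds sufficient descent and the hypothesis $0<\theta_k<1$ of [5, Theorems 1 and 2].

**Theorem 2** *Let $0<\delta<\sigma<\frac12$ and $t>1$. There is a function $f:\mathbb R^3\to\mathbb R$, with bounded level sets and globally Lipschitz gradient, on which Algorithm 1 has an infinite run such that, for all $k\ge0$,*

$$\|g_{k+1}\|\ge\tfrac12,\qquad0<\theta_k<1,\qquad g_k^Td_k\le-\tfrac12\|g_k\|^2.$$

*Proof* The iterates will approach four points of the first coordinate axis. The gradients will alternate, up to small errors, between two vectors orthogonal to that axis.

*Step 1: constants.* Fix $m$ with $2<m<1/\delta$. For a large $A>m^2$, put

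$$h_0=(1,0),\qquad h_1=\big(m,\sqrt{A-m^2}\big),\qquad B_0=A-m,\qquad B_1=\frac{1-m}{A},$$

$$\kappa=\frac{m(m-1)}{A},\qquad R=-B_0B_1=m-1-\kappa,\qquad\rho=\frac1R.$$

Then $B_0>1$, and $0<\rho<1$ for large $A$. For $\tau\ge0$, define

$$w_0=-\frac{h_0+B_1h_1}{1+R},\qquad w_1=-\frac{h_1+B_0h_0}{1+R},$$

$$z_0=-\frac{w_0+\tau w_1}{1-\rho},\qquad z_1=-\frac{\rho w_0+\tau w_1}{1-\rho}.$$

Extend $h_k,B_k,w_k,z_k$ with period two, and put $\varphi_k=h_k^Tz_k$. Substitution gives

$$h_k^Th_{k+1}=m,\qquad B_k\|h_k\|^2=\|h_{k+1}\|^2-m,\qquad w_{k+1}=-h_{k+1}+B_kw_k,\tag{13}$$

$$z_1-z_0=w_0,\qquad\rho z_0-z_1=\tau w_1.\tag{14}$$

We have $h_0^Tw_0=-(1-\kappa)/(1+R)$ and $h_1^Tw_0=-1/(1+R)$. Therefore, at $\tau=0$,

$$\varphi_0-\varphi_1=\frac{1-\rho-\kappa}{(1+R)(1-\rho)},\qquad\varphi_1-\rho\varphi_0=\frac{\rho\kappa}{(1+R)(1-\rho)}>0.$$

As $A\to\infty$, the first expression tends to $1/m>\delta$, while $A/B_0\to1$. We can thus fix $A$ large, and then $\tau>0$ small, so that $z_0,z_1\ne0$, $\tau B_0<1$, and

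$$\varphi_0-\varphi_1>\delta A/B_0>\delta,\qquad\varphi_1-\rho\varphi_0>\delta\tau A.\tag{15}$$

*Step 2: iterates.* Let $\varepsilon\in(0,1)$ be small and put $\varepsilon_k=\varepsilon\rho^{\lfloor k/2\rfloor}$. Below, constants in $O(\cdot)$ depend on neither $k$ nor $\varepsilon$. Let $(\xi_k)$ have period four, with the distinct values

$$\xi_0=0,\qquad\xi_1=1,\qquad\xi_2=1+\tau B_0,\qquad\xi_3=\tau B_0.$$

In $\mathbb R\times\mathbb R^2$, put $x_k=(\xi_k,\varepsilon_kz_k)$ and $H_k=(0,h_k)$. Define also

$$p_k=\big((-1)^j/\varepsilon_k,\ w_0\big),\qquad a_k=\varepsilon_k\qquad(k=2j),$$

$$p_k=\big((-1)^jB_0/\varepsilon_k,\ w_1\big),\qquad a_k=\tau\varepsilon_k\qquad(k=2j+1).$$

By (13), (14) and $B_0B_1=-1/\rho$,

$$s_k=a_kp_k,\qquad p_{k+1}=-H_{k+1}+B_kp_k,\qquad\|p_k\|\ge1/\varepsilon_k.\tag{16}$$

*Step 3: gradients and directions.* Put

$$q_0=-p_0,\qquad q_{k+1}=H_{k+1}-\eta_kp_k,\qquad\eta_k=\frac{h_{k+1}^Tw_k-\varepsilon_k}{\|p_k\|^2}.$$

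Then $\eta_k=O(\varepsilon_k^2)$, and

$$q_{k+1}=H_{k+1}+O(\varepsilon_k),\qquad q_{k+1}^Tp_k=\varepsilon_k,\qquad p_{k+1}=-q_{k+1}+(B_k-\eta_k)p_k.\tag{17}$$

For $k\ge1$, (17) and (13) give

$$\begin{aligned}q_k^Tp_k&=-\|q_k\|^2+O(\varepsilon_k)=-\|h_k\|^2+O(\varepsilon_k),\\q_k^Tp_{k+1}&=-m-B_k\|h_k\|^2+O(\varepsilon_k)=-\|h_{k+1}\|^2+O(\varepsilon_k).\end{aligned}\tag{18}$$

For $k=0$, (17) gives $q_0^Tp_1=-(B_0+O(\varepsilon))\|p_0\|^2$. All these products are nonzero for small $\varepsilon$, so the equations

$$c_1=1,\qquad c_k\,q_k^Tp_{k+1}=c_{k+1}\,q_{k+1}^Tp_{k+1}+a_k\varepsilon_k\qquad(k\ge0)\tag{19}$$

determine real numbers $c_0,c_1,c_2,\dots$.

For $k\ge1$, (18) yields $|c_{k+1}-c_k|\le O(\varepsilon_k)(1+|c_k|)$. Since $\sum\varepsilon_k=O(\varepsilon)$, we have $1+|c_k|\le2\prod_j(1+O(\varepsilon_j))=O(1)$. Summing the differences shows that $c_k$ has a limit $c$. Together with the case $k=0$ of (19), this gives

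$$c=1+O(\varepsilon),\qquad c_k=c+O(\varepsilon_k)\quad(k\ge1),\qquad c_0\|p_0\|^2=A/B_0+O(\varepsilon).\tag{20}$$

In particular, all $c_k$ are positive for small $\varepsilon$, and $c_0=O(\varepsilon^2)$. Set

$$g_k=c_kq_k,\qquad d_k=c_kp_k,\qquad\alpha_k=a_k/c_k.$$

Then $d_0=-g_0\ne0$, $s_k=\alpha_kd_k$, and $g_k=cH_k+O(\varepsilon_k)$ for $k\ge1$. By (17) and (19),

$$d_{k+1}+g_{k+1}\in\mathbb Rd_k,\qquad-d_{k+1}^Ty_k=g_{k+1}^Ts_k=c_{k+1}a_k\varepsilon_k>0.\tag{21}$$

*Step 4: the function.* Choose $F\in C^\infty(\mathbb R^3)$, independent of $\varepsilon$, such that $F(x)=H_i^Tx$ on an open neighborhood of $(\xi_i,0)$ for $i=0,1,2,3$, and $F(x)=\|x\|^2$ outside a ball. For small $\varepsilon$, each $x_k$ lies in the neighborhood of $(\xi_k,0)$.

If $k<l$ and $\xi_k=\xi_l$, then $\|x_k-x_l\|\ge(1-\rho^2)\varepsilon_k\|z_k\|$. If $\xi_k\ne\xi_l$, the distance is at least the smallest gap between $\xi_0,\dots,\xi_3$. Hence, for a fixed small $\omega>0$, the balls with centers $x_k$ and radii $\omega\varepsilon_k$ are pairwise disjoint. Let $\chi$ be smooth, with compact support in the open unit ball and $\chi(0)=1$. Define

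$$f(x)=cF(x)+\sum_{k\ge0}\chi\Big(\frac{x-x_k}{\omega\varepsilon_k}\Big)\,(g_k-cH_k)^T(x-x_k).$$

For $k\ge1$, the $k$th term is $O(\varepsilon_k^2)$, its gradient is $O(\varepsilon_k)$, and its Hessian is $O(1)$. The term $k=0$ is smooth with compact support. Thus the series and the series of gradients converge uniformly. As the supports are disjoint, the partial sums have uniformly bounded Hessians, so $\nabla f$ is globally Lipschitz. The level sets are bounded because $f(x)=c\|x\|^2$ outside a ball. Finally,

$$f(x_k)=c\,\varepsilon_k\varphi_k,\qquad\nabla f(x_k)=g_k.\tag{22}$$

*Step 5: the line search.* From (16), (18), (20) and (22) we obtain:

| | $\Delta_k/\varepsilon_k$ | $(f(x_k)-f(x_{k+1}))/\varepsilon_k$ |
|---|---|---|
| $k=0$ | $A/B_0+O(\varepsilon)$ | $c(\varphi_0-\varphi_1)$ |
| $k\ge2$ even | $1+O(\varepsilon)$ | $c(\varphi_0-\varphi_1)$ |
| $k$ odd | $\tau A+O(\varepsilon)$ | $c(\varphi_1-\rho\varphi_0)$ |

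For small $\varepsilon$, the strict inequalities (15) therefore give (3) for every $k$. By (21), $g_{k+1}^Ts_k=O(\varepsilon_k^2)$, so (4) also holds for every $k$. In particular, $d_k^Ty_k>0$.

*Step 6: the update.* By (21), $d_{k+1}=-g_{k+1}+\beta d_k$ for a scalar $\beta$, and multiplication by $y_k^T$ shows that $\beta=\beta_k^P$. Moreover,

$$g_1^T(g_0+s_0)=\varepsilon(\varepsilon-c_0)>0,\qquad g_{k+1}^T(g_k+s_k)=m+O(\varepsilon)>0\quad(k\ge1).$$

The numerator in (6) is positive by (21), and the denominator exceeds it by $g_{k+1}^T(g_k+s_k)$. Hence $0<\theta_k<1$, and Lemma 1 gives $\beta_k^P=\beta_k^{HBGG}$. The sequence is thus an infinite run of Algorithm 1 on $f$.

For $k\ge1$ we have $\|g_k\|=\|h_k\|+O(\varepsilon)$ with $\|h_k\|\ge1$, and $g_k^Td_k=-\|g_k\|^2+O(\varepsilon)$ by (18). Since also $g_0^Td_0=-\|g_0\|^2$, the remaining assertions hold for small $\varepsilon$. □

**Remark 2** In this run $\alpha_k=O(\varepsilon_k)$ for $k\ge1$. The step sizes are positive but tend to zero geometrically, so inequality (31) of [5] fails.

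**Remark 3** Adding the squares of further coordinates gives an example in every dimension $n\ge3$. Replacing $f(x)$ by $M^2f(x/M)$ and $x_0$ by $Mx_0$ gives a run with all gradients multiplied by $M$, so a fixed positive stopping tolerance does not prevent the failure. The example uses step sizes that (3) and (4) permit. We do not claim that a particular line search code would select them.

## 5 Conclusion

A bounded level set and a Lipschitz gradient do not guarantee $\liminf\|g_k\|=0$ for HBGG in dimension at least three, whatever the parameters $0<\delta<\sigma<\frac12$ and $t>1$. Under those assumptions, the conclusion does hold for every infinite run with $\sum\alpha_k=\infty$, and for every infinite run on a convex function. The first case includes all runs obeying the step size bound used in [5]. Its proof consists of writing HBGG as a DL method and comparing each step size with the decrease of $f$ in two consecutive iterations.
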